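# Cooperative Cuts with Exact Data Terms: Competing with Every Reference Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study energies $\psi(X)+f(\delta X)$ on a graph with $n$ nodes. The data term $\psi$ is a submodular node function of any sign, and $f$ is a normalized monotone submodular cost on the cut edges $\delta X$. Both are integer-valued and given by value oracles. We show that a deterministic polynomial-time algorithm finds a labeling of energy at most

$$\psi(Y)+\sum_{e\in\delta Y\setminus B}\big(f(B\cup\{e\})-f(B)\big)+5\sqrt n\,f(B)$$

simultaneously for all labelings $Y$ and all reference sets $B$ of edges. Only the cost of the reference set is amplified. The case $B=\emptyset$ already implies the approximation guarantee of Jegelka and Bilmes.

For each fixed $\varepsilon>0$, a randomized polynomial-time algorithm replaces $5\sqrt n$ by $O(\sqrt{n/\log n})$, which is the best possible order. It loses a factor $1+\varepsilon$ on the edge terms and nothing on the data term.

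## 1 Introduction

In cooperative segmentation, similar edges on an object boundary share their cost. Jegelka and Bilmes [1] model this by a submodular function $f$ on edges. They minimize it through modular upper bounds, each built around a *reference set* $B$. Their guarantee [1, Lemma 1] concerns $B=\emptyset$. The minimum cut $A_\emptyset$ for the weights $f(e)$ satisfies

$$f(A_\emptyset)\le\frac{|A^*|}{1+(|A^*|-1)\nu(A^*)}\,f(A^*),\qquad \nu(A^*)=\frac{\min_{e\in A^*}\big(f(A^*)-f(A^*\setminus\{e\})\big)}{\max_{e\in A^*}f(e)}, \tag{1}$$

where $A^*$ is an optimal cut. A good reference set would help much more, but it depends on the unknown optimum.

Later work sharpened (1) in several ways. Iyer, Jegelka and Bilmes [3] replace $\nu$ by an average. On graphs with $n$ nodes and $m$ edges, the ellipsoidal approximation of [4] gives the factor $O(\sqrt m\log m)$, and polymatroidal flows give $n/2$ [2]. Both factors improve if $f$ has small curvature, because a modular part can then be split off in advance [3]. Sums of a constant number of concave group costs admit approximation schemes [5, 6]. In general, polynomially many queries cannot achieve a factor $o(\sqrt{n/\log n})$ [2].

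Two difficulties remain. First, an approximation ratio says little about an energy whose data term can be shifted by a constant or be negative. Second, a boundary may have one part that cooperates strongly and another that is almost additive. The bounds above then pay a large factor on the whole boundary.

We address both difficulties by competing with every affine upper bound on $f$ that is valid on the optimal cut. Such a bound has a fixed charge and a price per edge, and the algorithm knows neither. Theorem 1 pays the data term and the edge prices with coefficient exactly one, and pays $5\sqrt n$ times the fixed charge. It implies (1) on every instance, with $|A^*|$ replaced by $\min\{|A^*|,5\sqrt n\}$, and it bounds the additive error. Theorem 2 trades running time against the coefficient of the fixed charge, at the expense of a factor $1+\varepsilon$ on the edge terms. For fixed $\varepsilon$, this tradeoff is optimal up to constants.

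Section 2 defines the benchmark. Sections 3 and 4 describe and analyze the two algorithms, and Section 5 shows their limits.

### 1.1 Preliminaries, notation and definitions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops, with $n$ nodes, $m\ge1$ edges and terminals $s,t$. A *labeling* is a set $X\subseteq\mathcal V$ with $s\in X$ and $t\notin X$. Its cut $\delta X$ consists of the edges leaving $X$, and its energy is

$$E_c(X)=\psi(X)+f(\delta X).$$

An undirected edge is modeled by two opposite edges, with $f$ evaluated on the underlying undirected set. Forests and connectivity always ignore directions.

The function $\psi:2^{\mathcal V}\to\mathbb Z$ is submodular, and $f:2^{\mathcal E}\to\mathbb Z_{\ge0}$ is monotone and submodular. Both vanish on $\emptyset$ and are bounded in absolute value by a known $U$. "Polynomial" refers to $n$, $m$ and $\log U$. Random choices may have rational probabilities.

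A real-valued $f$ can be handled up to an arbitrarily small additive error. Round it to multiples of a small $\zeta$ and add $2\zeta|S|(2m+1-|S|)$ to $f(S)$, which restores monotonicity and submodularity.

We write $f_B(S)=f(B\cup S)-f(B)$ and $\rho_e(B)=f_B(\{e\})$. For a vector $z$, let $z(S)=\sum_{e\in S}z_e$. We use three standard facts.

**(F1)** [7, 9] Let $P(f)=\{z\ge0: z(S)\le f(S)\text{ for all }S\}$. For any $A\subseteq\mathcal E$, the greedy algorithm computes a $z\in P(f)$ supported on $A$ with $z(A)=f(A)$. Every vertex $q$ of $P(f)$ satisfies $q(\mathcal E)=f(\operatorname{supp}q)$. A rational point of $P(f)$ can be written as a convex combination of vertices in polynomial time.

**(F2)** [8, 9] For $x\in[0,1]^{\mathcal V}$, the Lovász extension $\hat\psi(x)=\int_0^1\psi(\{v:x_v>\theta\})\,d\theta$ is a maximum of linear functions. Their coefficients are marginal values of $\psi$, and sorting $x$ yields a maximizing one. Submodular functions can be minimized over labelings in polynomial time.

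**(F3)** [9, Ch. 6] Fix a family of linear inequalities of polynomial encoding length. The ellipsoid method proposes rational points. Suppose each proposal is answered by a member of the family that it violates. Then, after polynomial time, the answers have no common solution.

## 2 Measuring cooperation via affine bounds

**Definition 1 (Affine bound).** *An affine bound on $C\subseteq\mathcal E$ is a pair $(\beta,p)$ with $\beta\ge0$, $p\in\mathbb R_{\ge0}^C$ and*

$$f(S)\le\beta+p(S)\qquad\text{for all }S\subseteq C.$$

*For $\alpha\ge1$, let $\Phi_\alpha(C)$ be the minimum of $\alpha\beta+p(C)$ over all affine bounds on $C$.*

By linear programming duality, $\Phi_\alpha(C)$ is the largest total cost of a fractional split of $C$ into $\alpha$ parts that pay separately. Equivalently, it is $\alpha$ times the concave closure of $f$ [10] at the point $\mathbf 1_C/\alpha$. The analysis in [1] splits $C$ all the way into single edges. Directly from the definition,

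$$f(C)\le\Phi_\alpha(C)\le\min\Big\{\alpha f(C),\ \sum_{e\in C}f(e)\Big\}. \tag{2}$$

**Lemma 1.** *Let $\sigma(C)=\sum_{e\in C}\rho_e(C\setminus\{e\})$.*

*(a) For every $B\subseteq\mathcal E$, $\ \Phi_\alpha(C)\le\alpha f(B)+\sum_{e\in C\setminus B}\rho_e(B)$.*

*(b) $\Phi_\alpha(C)\le f(C)+(\alpha-1)\big(f(C)-\sigma(C)\big)$.*

*(c) Let $f(C)>0$, $\bar\alpha=\min\{|C|,\alpha\}$ and $\hat\nu=\sigma(C)/\sum_{e\in C}f(e)$. Then $\hat\nu\ge\nu(C)$ and*

$$\Phi_\alpha(C)\le\frac{\bar\alpha}{1+(\bar\alpha-1)\hat\nu}\,f(C).$$

*(d) Let $f(S)=\sum_i g_i(w_i(S))$, where $w_i\ge0$ and each $g_i$ is concave and nondecreasing with $g_i(0)=0$. Then $\Phi_\alpha(C)\le\sum_i\alpha\, g_i(w_i(C)/\alpha)$.*

*Proof.* For (a), take $\beta=f(B)$ and $p_e=\rho_e(B)$. For (b), take $p_e=\rho_e(C\setminus\{e\})$ and $\beta=f(C)-\sigma(C)$. This pair is valid because $f(C)-f(S)\ge p(C\setminus S)$ for $S\subseteq C$.

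For (c), the inequality $\hat\nu\ge\nu(C)$ is immediate. Every affine bound has $f(e)\le\beta+p_e$, so $\Phi_{|C|}(C)\ge\sum_{e\in C}f(e)$. With (2), this gives $\Phi_\alpha(C)\le\Phi_{\bar\alpha}(C)$. By (b) and (2),

$$\Phi_{\bar\alpha}(C)\le\bar\alpha f(C)-(\bar\alpha-1)\sigma(C)\le\bar\alpha f(C)-(\bar\alpha-1)\hat\nu\,\Phi_{\bar\alpha}(C),$$

and we rearrange.

For (d), drop the terms with $w_i(C)=0$, and bound each remaining $g_i$ by a supporting line at $w_i(C)/\alpha$. □

As an example, let $C$ contain $n/2$ edges that share a single unit of cost, and further edges with additive weights of total $n^{3/4}$. The sum of single-edge costs exceeds $f(C)$ by a factor of order $n^{1/4}$. In contrast, $\Phi_{5\sqrt n}(C)\le n^{3/4}+5\sqrt n=(1+o(1))f(C)$, however $f$ behaves outside $C$.

## 3 Optimization Algorithm

We search for the cut and its edge prices together. Let $K$ be the set of points $\xi=(x,y,r)$ with

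$$x\in[0,1]^{\mathcal V},\quad x_s=1,\quad x_t=0,\qquad y\in[0,1]^{\mathcal E},\quad y_{(u,v)}\ge x_u-x_v,\qquad r\in\mathbb R^{\mathcal E}_{\ge0}.$$

The variable $r_e$ represents the price paid on edge $e$. We use the linear functions

$$d_e=2y_e-x_u+x_v\quad\text{for }e=(u,v),\qquad G(z,W)=\sum_{e\in W}(z_ey_e-r_e).$$

A labeling $Y$ and an affine bound $(\beta,p)$ on $C=\delta Y$ define a point $\xi^*\in K$. It has $x=\mathbf 1_Y$ and $y=\mathbf 1_C$, with $r=p$ on $C$ and $r=0$ elsewhere. At $\xi^*$, the vector $d$ indicates the set $D$ of edges with exactly one endpoint in $Y$, in either direction.

We impose two kinds of constraints. The *budget constraint*, for a parameter $\Gamma$, is

$$\hat\psi(x)+r(\mathcal E)\le\Gamma. \tag{3}$$

By (F2), it is a family of linear inequalities, and $\xi^*$ satisfies it whenever $\Gamma\ge\psi(Y)+p(C)$. The *forest inequalities* are

$$G(z,W)\le\beta\qquad\text{and}\qquad G(z,W)\le\beta\, d(T), \tag{4}$$

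for $z\in P(f)$, $W\subseteq\mathcal E$ and a spanning forest $T$ of $W$.

To see that $\xi^*$ satisfies (4), note that its value of $G(z,W)$ is

$$z(C\cap W)-p(C\cap W)\le f(C\cap W)-p(C\cap W)\le\beta.$$

If $d(T)\ge1$, the second inequality follows from the first. If $d(T)=0$, every component of $W$ lies on one side of $Y$. Then $C\cap W=\emptyset$ and $G(z,W)=0$. The inequalities remain valid when $\beta$ is increased.

We round by thresholds. For $\xi\in K$ and $\theta\in[0,1)$, let $X_\theta=\{v:x_v>\theta\}$ and $A_\theta=\delta X_\theta$. This gives fewer than $n$ distinct labelings. Let $z^\theta$ be a greedy vector for $A_\theta$ as in (F1). Define the *excess* over the prices by

$$a^\theta_e=\max\{0,\ z_e^\theta-r_e/y_e\}\quad\text{for }e\in A_\theta,$$

and $a_e^\theta=0$ otherwise. Edges of $A_\theta$ have $y_e>0$, so this is well defined. Finally, let $W_{\theta,\lambda}=\{e: a_e^\theta>0,\ y_e\le\lambda\}$.

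> **Algorithm 1: Rounding with forest inequalities**
>
> **Input:** parameters $\beta>0$ and $\Gamma$.
>
> Run the ellipsoid method. For each proposed point $\xi$:
> 1. If $\xi\notin K$ or (3) fails, answer with a violated linear inequality.
> 2. Otherwise, for each $X_\theta$ and each $\lambda\in\{y_e:e\in\mathcal E\}$, check (4) for $z^\theta$, $W_{\theta,\lambda}$ and one spanning forest. If a check fails, answer with that inequality.
> 3. If all checks pass, **return** the $X_\theta$ of least energy.
>
> If the answers have no common solution, **report failure**.

The coefficients in (4) come from greedy vectors and from $\beta$. Their encoding length is therefore bounded independently of $\xi$, and (F3) applies.

### 3.1 Approximation guarantee

Expectations in the next lemma are over a uniform $\theta\in[0,1)$. The lemma also holds with $f_B$ in place of $f$.

**Lemma 2.** *Let $\xi\in K$.*

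*(i) $\Pr(e\in A_\theta)\le y_e$, and $\mathbb E f(A_\theta)\le r(\mathcal E)+\mathbb E\, a^\theta(\mathcal E)$.*

*(ii) Let $T_\theta\subseteq A_\theta$ be a forest whose edges have $y_e\le\lambda$. Then $\mathbb E|T_\theta|\le2n\lambda$ and $\mathbb E\,d(T_\theta)\le4n\lambda^2$. Moreover, every $e\in A_\theta$ has $d_e\le2y_e$.*

*Proof.* An edge $e=(u,v)$ lies in $A_\theta$ exactly when $x_v\le\theta<x_u$. This has probability at most $y_e$. Taking expectations in

$$f(A_\theta)=z^\theta(A_\theta)\le\sum_{e\in A_\theta}r_e/y_e+a^\theta(\mathcal E)$$

gives (i).

For $e\in A_\theta$ we have $0<x_u-x_v\le y_e$. Hence $d_e\le2y_e$, and both $x_u$ and $x_v$ are within $y_e$ of $\theta$. So $|T_\theta|$ is at most the number of nodes $v$ with $|x_v-\theta|\le\lambda$. This number has expectation at most $2n\lambda$. Finally, $d(T_\theta)\le2\lambda|T_\theta|$. □

**Theorem 1.** *For $\psi$ and $f$ as in Section 1.1, a deterministic polynomial-time algorithm finds a labeling $X$ such that*

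$$E_c(X)\le\psi(Y)+\Phi_{5\sqrt n}(\delta Y)\qquad\text{for every labeling }Y.$$

*Proof.* We first bound the energy of a labeling returned by Algorithm 1. Since $\int_{y_e}^\infty\lambda^{-2}d\lambda=1/y_e$,

$$a^\theta(\mathcal E)=\int_0^\infty\lambda^{-2}\sum_{e\in W_{\theta,\lambda}}a_e^\theta y_e\,d\lambda=\int_0^\infty\lambda^{-2}\,G(z^\theta,W_{\theta,\lambda})\,d\lambda .$$

Every nonempty $W_{\theta,\lambda}$ has passed the check in step 2. By (4) and Lemma 2(ii),

$$\mathbb E\,a^\theta(\mathcal E)\le\beta\int_0^\infty\lambda^{-2}\min\{1,4n\lambda^2\}\,d\lambda=4\sqrt n\,\beta .$$

With Lemma 2(i) and (3), we obtain

$$\min_\theta E_c(X_\theta)\le\hat\psi(x)+r(\mathcal E)+4\sqrt n\,\beta\le\Gamma+4\sqrt n\,\beta. \tag{5}$$

It remains to search for $\beta$ and $\Gamma$. Fix $Y$, and let $(\beta^*,p)$ be an optimal vertex of the linear program defining $\Phi_{5\sqrt n}(C)$ for $C=\delta Y$. By (2), $\beta^*\le U$ and $p(C)\le mU$. The program has a 0/1 matrix, an integer right-hand side and at most $m+1$ variables. By Cramer's rule, either $\beta^*=0$ or $\beta^*\ge1/(m+1)!$.

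If $\beta^*=0$, then $p_e\ge f(e)$ on $C$. In this case it suffices to take a minimizer $X_\emptyset$ of the submodular function $\psi(X)+\sum_{e\in\delta X}f(e)$.

Otherwise, try all values $\beta=(9/8)^i/(m+1)!$ with $i\ge0$ and $\beta\le9U/8$. One of them satisfies $\beta^*\le\beta\le9\beta^*/8$. For this value, Algorithm 1 cannot fail when $\Gamma\ge\Gamma^*:=\psi(Y)+p(C)$, because $\xi^*$ satisfies all answers. Bisection on $[-U,(m+1)U]$ therefore finds a successful run with $\Gamma\le\Gamma^*+\beta/3$. By (5), its output has energy at most

$$\Gamma^*+\tfrac98\big(4\sqrt n+\tfrac13\big)\beta^*\le\Gamma^*+5\sqrt n\,\beta^*.$$

We return the best labeling among $X_\emptyset$ and the outputs of all runs. The number of runs is polynomial, and they do not depend on $Y$. □

Each part of Lemma 1 now gives a guarantee for the same output $X$. Part (a) is the bound in the abstract. Part (b), for an optimal labeling $Y$ with cut $C$, bounds the additive error:

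$$E_c(X)-E_c(Y)\le(5\sqrt n-1)\big(f(C)-\sigma(C)\big).$$

Part (c), with $\psi=0$, strengthens both (1) and its averaged form in [3]. Part (d) covers the group costs of [1] whenever they are concave, for any number of groups. For unthresholded square roots, it gives the factor $\sqrt5\,n^{1/4}$ on the regularizer and the factor one on the data term. The bound in [3] for these costs is $\sqrt{|C|}$.

## 4 Improvement via random reference sets

To go below $\sqrt n$, we build a reference set $B$ at random and round with respect to $f_B$. Fix rational $\varepsilon\in(0,1]$ and $\alpha\ge1$, and set

$$k=\frac{\varepsilon^2\alpha}{300},\qquad \kappa=\frac{\varepsilon}{100k},\qquad\eta=\frac{\varepsilon}{4m}.$$

We assume for now that $k\ge1$. We also assume that $\psi$ and $f$ are scaled so that the target labeling $Y$ has an affine bound $(\beta,p)$ on $C=\delta Y$ with

$$\alpha\beta+p(C)\le1.$$

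The proof of Theorem 2 removes both assumptions. The point $\xi^*$ then lies in the polytope

$$K_1=\{\xi\in K:\ r(\mathcal E)\le1,\ \ y_e=0\text{ whenever }f(e)>1\}.$$

A *move* $M=(z,W,T,j)$ consists of a vector $z\in P(f_B)$, an edge set $W$, a spanning forest $T$ of $W$ and an integer $j\ge0$. Executing it enlarges $B$ in three steps.

1. If $j=0$, let $R=\emptyset$. Otherwise let $R=R_1\cup R_2$, with all choices independent. The set $R_1$ contains each edge of $T$ with probability $1-2^{-j}$. The set $R_2$ contains each $e\in W$ with probability $\pi_e=nz_e/(k+nz_e)$.
2. Let $W'$ be the set of edges in $W$ whose endpoints are not connected by $R$.
3. Write the restriction of $z$ to $W'$ as a convex combination of vertices of $P(f_B)$. Draw a vertex $q$ accordingly, and add $\operatorname{supp}q$ to $B$.

The *gain* and the *load* of a move are the following affine functions of $\xi$:

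$$G_M=G(z,W),\qquad L_M=\begin{cases}z(W)&\text{if }j=0,\\[2pt] \dfrac kn\,2^{-j}|T|+\dfrac{k^2}{n}\,j\,d(T)+k\displaystyle\sum_{e\in W}z_ed_e&\text{if }j\ge1.\end{cases}$$

Let $\lambda_j=2^{-j}/k$, and let $J\ge0$ be the smallest integer with $\lambda_J\le\varepsilon/(2m)$. Then $2^J\le1/\eta$. For a point $\xi$, we now define $z^\theta$ and $a^\theta$ with respect to $f_B$. For $0\le j\le J$, the move $M_{\theta,j}$ uses $z^\theta$, the set

$$W^\theta_j=\{e: a_e^\theta>0,\ \lambda_j<y_e\le\lambda_{j-1}\}\qquad(\text{with }\lambda_{-1}:=\infty),$$

and any spanning forest of this set.

> **Algorithm 2: Growing a reference set**
>
> **Input:** parameter $\Gamma$. Start with $B=\emptyset$, and repeat $4m+1$ times:
> 1. Run the ellipsoid method. For each proposed point $\xi$:
>    - If $\xi\notin K_1$ or (3) fails, answer with a violated linear inequality.
>    - Otherwise, if some $\theta$ has $\psi(X_\theta)+f_B(A_\theta)\le\Gamma+\varepsilon$, **return** $X_\theta$.
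>    - Otherwise, answer with a violated inequality $G_M\le\kappa(L_M+\eta)$, where $M$ is one of the moves $M_{\theta,j}$.
> 2. Let $K'$ be the part of $K_1$ that satisfies the budget inequalities among the answers. If $K'=\emptyset$, **report failure**.
> 3. Compute a distribution $\mu$ on the moves among the answers such that $\mathbb E_\mu G_M\ge\kappa\,\mathbb E_\mu(L_M+\eta)$ on all of $K'$.
> 4. Draw $M$ from $\mu$ and execute it.
>
> If no labeling has been returned, **report failure**.

Lemma 3 below shows that step 1 always has an answer. When that step ends without returning, every point of $K'$ violates one of the move inequalities, by (F3). The minimax theorem then provides $\mu$, and a linear program of polynomial size computes it.

### 4.1 Approximation guarantee

**Lemma 3.** *Let $\xi\in K_1$ satisfy (3), and suppose that $\psi(X_\theta)+f_B(A_\theta)>\Gamma+\varepsilon$ for all $\theta$. Then some move $M=M_{\theta,j}$ has $G_M>\kappa(L_M+\eta)$ at $\xi$.*

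*Proof.* Let $Z=\mathbb Ef_B(A_\theta)$ and $\Sigma=\mathbb E\,a^\theta(\mathcal E)$. The hypothesis and (3) give $Z>r(\mathcal E)+\varepsilon$. By Lemma 2(i), it follows that $\Sigma>\varepsilon$ and $Z\le1+\Sigma$.

Edges of $A_\theta$ have $a^\theta_e\le f(e)\le1$. Thus the edges with $y_e\le\lambda_J$ contribute at most $m\lambda_J\le\Sigma/2$ to $\Sigma$. Since $G_{M_{\theta,j}}\ge\lambda_j\,a^\theta(W_j^\theta)$, we get

$$\mathbb E\sum_{j=0}^J\frac{G_{M_{\theta,j}}}{\lambda_j}\ge\frac\Sigma2. \tag{6}$$

For $j=0$, the load divided by $\lambda_0$ is $k\,z^\theta(W_0^\theta)$. For $j\ge1$, Lemma 2(ii) with $\lambda=2\lambda_j$ yields

$$\mathbb E\,\frac{L_{M_{\theta,j}}}{\lambda_j}\le k(4+16j)2^{-j}+4k\,\mathbb E\,z^\theta(W_j^\theta).$$

The sets $W_j^\theta$ are disjoint subsets of $A_\theta$. Moreover, $\sum_{j\ge1}(4+16j)2^{-j}=36$ and $\sum_{j\le J}\eta/\lambda_j\le2k$. Therefore

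$$\mathbb E\sum_{j=0}^J\frac{L_{M_{\theta,j}}+\eta}{\lambda_j}\le k(38+4Z)\le k(42+4\Sigma)\le\frac{46k\Sigma}{\varepsilon}. \tag{7}$$

Multiplied by $\kappa$, the right side of (7) is $0.46\,\Sigma$. This is smaller than the right side of (6), so some move has the claimed property. □

We measure progress by

$$\Delta(B)=\max_{S\subseteq C}\big(f_B(S)-p(S)\big).$$

This quantity is nonnegative, and $\Delta(\emptyset)\le\beta\le1/\alpha$. Call an execution of a move *safe* if $R\cap D=\emptyset$. Let $G_M^*$ and $L_M^*$ denote the gain and the load at $\xi^*$.

**Lemma 4.** *An execution of $M$ is safe with probability at least $\exp(-nL_M^*/k^2)$. Conditioned on being safe, it increases $f(B)$ by at most $L_M^*$ and decreases $\Delta(B)$ by at least $G_M^*$, both in expectation.*

*Proof.* For $j=0$, every execution is safe. For $j\ge1$, the probability is

$$2^{-j|T\cap D|}\prod_{e\in W\cap D}\Big(1+\frac{nz_e}{k}\Big)^{-1}\ge\exp\Big(-j|T\cap D|-\frac nk\,z(W\cap D)\Big)\ge\exp\Big(-\frac{nL_M^*}{k^2}\Big).$$

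Now condition on safety. The choices outside $D$ remain independent and keep their probabilities. No edge of $R$ joins the two sides of $Y$, so $C\cap W\subseteq W'$.

*Cost.* By (F1), the expected increase of $f(B)$ given $R$ is $z(W')$. This settles the case $j=0$.

For $j\ge1$, fix $R_1$ and reveal $R_2$ on $W\setminus D$ one edge at a time. Call an edge *open* if, at its turn, its endpoints are not connected by $R_1$ and the revealed part of $R_2$. The open edges that enter $R_2$ form a forest together with $R_1$. Hence there are at most $|T\setminus R_1|$ of them.

Each edge of $W'\setminus D$ is open and stays out of $R_2$. Since $(1-\pi_e)z_e=(k/n)\pi_e$, averaging also over $R_1$ gives

$$\mathbb E\,z(W'\setminus D)\le\frac kn\sum_{e\in W\setminus D}\Pr(e\text{ is open})\,\pi_e\le\frac kn\,\mathbb E|T\setminus R_1|\le\frac kn\big(2^{-j}|T|+|T\cap D|\big).$$

Adding $z(W\cap D)$ and using $k\ge1$ shows that $\mathbb E\,z(W')\le L_M^*$.

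*Progress.* Let $Q=\operatorname{supp}q$ and $S_1=\{e\in C:q_e>p_e\}\subseteq Q$. Let $S_2\subseteq C$ attain $\Delta(B\cup Q)$. Then

$$\begin{aligned}\Delta(B)&\ge f_B(S_1)+f_{B\cup S_1}(S_2)-p(S_1)-p(S_2)\\&\ge q(S_1)-p(S_1)+\Delta(B\cup Q)\\&\ge q(C\cap W)-p(C\cap W)+\Delta(B\cup Q).\end{aligned}$$

The second step uses $q\in P(f_B)$ and diminishing marginal costs. Because $C\cap W\subseteq W'$, the expectation of $q(C\cap W)-p(C\cap W)$ is $z(C\cap W)-p(C\cap W)=G_M^*$. □

**Theorem 2.** *Let $\psi$ and $f$ be as in Section 1.1, and let $\alpha\ge1$ and $\varepsilon\in(0,1]$ be rational. There is a randomized algorithm that, with probability at least $2/3$, finds a labeling $X$ such that*

$$E_c(X)\le\psi(Y)+(1+\varepsilon)\,\Phi_\alpha(\delta Y)\qquad\text{for every labeling }Y.$$

*Its running time is $2^{O(n/(\varepsilon^4\alpha^2))}$ times a polynomial in the input size and $1/\varepsilon$.*

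*Proof.* We prove the bound with $1+6\varepsilon$; the theorem follows by rescaling $\varepsilon$. If $k<1$, enumerating all labelings meets the time bound, and (2) gives the guarantee. So let $k\ge1$.

Fix a labeling $Y$ that minimizes the right-hand side. Let $C=\delta Y$, and let $(\beta,p)$ attain $\Phi_\alpha(C)$. If $\Phi_\alpha(C)=0$, the labeling $X_\emptyset$ from Theorem 1 suffices. Otherwise $1\le\Phi_\alpha(C)\le mU$. We try all powers of two $\tau$ up to $2mU$. For one of them, $\Phi_\alpha(C)\le\tau<2\Phi_\alpha(C)$, and dividing $\psi$ and $f$ by $\tau$ gives the scaling assumed above.

Let $\Gamma\ge\psi(Y)+p(C)$. Consider the *guided* run of Algorithm 2, in which each move is drawn from $\mu$ as usual, but its execution is conditioned on being safe. In every round $\xi^*\in K'$. So step 2 never fails, and

$$\mathbb E_\mu G_M^*\ge\kappa\,\mathbb E_\mu(L_M^*+\eta).$$

Let $\Lambda$ be the sum of $L_M^*+\eta$ over all executed moves. Summing Lemma 4 over the rounds gives

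$$\mathbb E\Lambda\le\frac{\Delta(\emptyset)}{\kappa}\le\frac{100k}{\varepsilon\alpha}=\frac\varepsilon3,\qquad\mathbb Ef(B)\le\mathbb E\Lambda\le\frac\varepsilon3,$$

where $B$ is the final reference set. By Markov's inequality, with probability at least $1/3$ both $\Lambda\le\varepsilon$ and $f(B)\le\varepsilon$. In that event at most $\varepsilon/\eta=4m$ moves are executed. The algorithm therefore returns a labeling $X$, and

$$E_c(X)\le\psi(X)+f_B(\delta X)+f(B)\le\Gamma+2\varepsilon.$$

The probability of any such trajectory in the actual run equals its guided probability times the product of the safety probabilities of its moves. By Lemma 4, this product is at least $\exp(-n\Lambda/k^2)\ge\exp(-n\varepsilon/k^2)$. Hence the actual run reaches energy at most $\Gamma+2\varepsilon$ with probability at least

$$\tfrac13\exp(-n\varepsilon/k^2)=\tfrac13\exp\big(-O(n/(\varepsilon^3\alpha^2))\big).$$

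Success can be checked, so we may amplify by repetition. We then bisect over $\Gamma$ to precision $\varepsilon$, repeating each test often enough that the total error probability is at most $1/3$. In the original units, the best labeling found has energy at most

$$\psi(Y)+p(C)+3\varepsilon\tau\le\psi(Y)+(1+6\varepsilon)\Phi_\alpha(C).\qquad\square$$

For fixed $\varepsilon$ and $\alpha=\Theta(\sqrt{n/\log n})$, the running time is polynomial. Lemma 1 applies to Theorem 2 in the same way as to Theorem 1.

## 5 Discussion

We now ask whether the parameter $\alpha$, or the benchmark itself, can be improved.

### 5.1 The number of parts

The following is the lower bound of [2], with the number of queries kept as a parameter.

**Proposition 1.** *Suppose an algorithm makes at most $Q\ge2$ queries on every $n$-node instance with $\psi=0$. Suppose also that, with probability at least $2/3$, it finds $X$ with $f(\delta X)\le c\min_Y\Phi_\alpha(\delta Y)$. Then $c\alpha=\Omega(\sqrt{n/\log Q})$.*

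*Proof.* Let $b=\lceil6\ln(4Q+4)\rceil$ and $h=\lfloor\sqrt{n/(2b)}\rfloor$; we may assume $h\ge1$. Take $hb$ internally disjoint $(s,t)$-paths with $2h$ edges each, and pad with isolated nodes. Let the cut $H$ contain one uniformly random edge from each path. Compare the matroid rank functions

$$f_0(S)=\min\{|S|,hb\},\qquad f_H(S)=\min\{|S|,\ |S\setminus H|+b,\ hb\}.$$

Fix a set $S$ and a subset $S'\subseteq S$ of size $\min\{|S|,hb\}$. The two functions can differ on $S$ only if $|S'\cap H|>b$. This count has mean at most $b/2$, so a Chernoff bound limits the probability to $e^{-b/6}$.

Apply this to the queries and the output cut of the run on $f_0$. With probability at least $3/4$, the run on $f_H$ is identical and outputs a cut of cost $hb$. But $\Phi_\alpha(H)\le\alpha b$ for $f_H$. Hence $c\alpha\ge h$. □

For fixed $\varepsilon$, Theorem 2 therefore attains the optimal order of $\alpha$ throughout the range from polynomial to exponential time.

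### 5.2 Worst-case splits versus random splits

A natural smaller benchmark is $F_\alpha(C)=\alpha\,\mathbb Ef(S)$, where $S$ contains each edge of $C$ independently with probability $1/\alpha$. Taking expectations in Definition 1 shows that $F_\alpha\le\Phi_\alpha$.

**Proposition 2.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to find $X$ with $E_c(X)\le\min_Y\big(\psi(Y)+F_\alpha(\delta Y)\big)$ for $\alpha=n^{1-\varepsilon}$.*

*Proof.* Take an instance of maximum independent set on vertices $1,\dots,N$. Create nodes $s,t,u_i,v_i$ and the edge pairs $(s,u_i),(v_i,t)$. Let $f(S)$ count the pairs that meet $S$.

Let $\psi(X)$ be $-|\delta X|$, which is modular on labelings, plus a submodular penalty. The penalty is $N+1$ for each ordered pair of adjacent vertices $i,j$ with $v_j\in X$ and $u_i\notin X$. Then $E_c(X)$ is the penalty minus $|I(X)|$, where $I(X)=\{i:u_i\notin X,\ v_i\in X\}$. If the penalty vanishes, $I(X)$ is independent.

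A maximum independent set $I$ gives a labeling $Y$ without penalty that cuts exactly the pairs in $I$. For this labeling,

$$\psi(Y)+F_\alpha(\delta Y)=-2|I|+(2-1/\alpha)|I|=-|I|/\alpha.$$

Any $X$ that meets this bound has no penalty, and $|I(X)|\ge|I|/\alpha$. Since $n=2N+2$, the claim follows from the NP-hardness of approximating independent set within $N^{1-\varepsilon/2}$ [15]. □

### 5.3 Related ideas

Keeping one part of an objective exact is familiar from Lagrangian-multiplier-preserving algorithms [19] and from submodular-plus-linear maximization [18]. For cooperative cuts, the closest work is [3], which separates a modular part of $f$ by means of curvature. That decomposition is known to the algorithm and holds on the whole ground set. Our affine bound is unknown and needs to hold only on one cut.

Threshold rounding for cooperative cuts appears in [2]. Counting the nodes in a layer underlies the $O(n^{2/3})$ approximations for label cuts [16, 17]. Running the ellipsoid method until rounding succeeds goes back to [11].

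Our moves use random contraction [12], and the count of open edges in Lemma 4 adapts the sampling lemma of Karger, Klein and Tarjan [13]. The idea of gaining $\sqrt{\log n}$ from an event of inverse polynomial probability is due to Svitkina and Fleischer [14].

## 6 Conclusion

For monotone submodular edge costs, one can compete with all reference sets at once while leaving any submodular data term exact. The guarantee is at least as strong as (1) on every instance, and it also controls the additive error.

Two questions remain open. We do not know whether the edge prices can keep coefficient exactly one at $\alpha=O(\sqrt{n/\log n})$. Also, our algorithms rely on the ellipsoid method, and we have not tested them on images. A version that uses only a few standard minimum cuts would be of practical interest.

## References

[1] S. Jegelka and J. Bilmes. Cooperative cuts for image segmentation. Technical Report UWEETR-2010-0003, University of Washington, 2010.

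[2] S. Jegelka and J. Bilmes. Graph cuts with interacting edge weights: examples, approximations, and algorithms. *Mathematical Programming*, 162:241–282, 2017.

[3] R. Iyer, S. Jegelka, and J. Bilmes. Curvature and optimal algorithms for learning and minimizing submodular functions. In *NIPS*, 2013.

[4] M. Goemans, N. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *SODA*, 2009.

[5] R. Iyer and J. Bilmes. Near optimal algorithms for hard submodular programs with discounted cooperative costs. In *AISTATS*, 2019.

[6] P. Kohli, A. Osokin, and S. Jegelka. A principled deep random field model for image segmentation. In *CVPR*, 2013.

[7] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[8] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

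[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*, 2007.

[11] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

[12] D. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. In *SODA*, 1993.

[13] D. Karger, P. Klein, and R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, 42(2), 1995.

[14] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.

[15] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3, 2007.

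[16] L. Tang and P. Zhang. Approximating minimum label s-t cut via linear programming. In *LATIN*, 2012.

[17] P. Zhang. Approximating the weighted minimum label s-t cut problem. arXiv:2011.06204, 2020.

[18] M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research*, 42(4), 2017.

[19] K. Jain and V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2), 2001.
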